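\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}

\title{Admissible Nonrandomized FWER Procedures under Arbitrary Dependence:\\
Characterization, Uniqueness, and Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

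\begin{abstract}
\noindent Weighted Bonferroni tests are the usual building blocks for controlling the familywise error rate (FWER) when the dependence among $p$-values is unknown. We show that admissibility forces this choice on nonrandomized procedures. Fix a level $\alpha$, allow arbitrary dependence, and call an FWER-controlling procedure admissible if no other, randomized or not, uniformly improves it. We prove that a nonrandomized FWER-controlling procedure is admissible if and only if it is obtained by applying weighted Bonferroni tests to some of the intersection hypotheses, with each test satisfying a saturation condition that a finite linear program decides. Every other such procedure is uniformly improved by tossing one fair coin and rejecting more on heads, and the probability $1/2$ is best possible. It follows that Holm's procedure is the only admissible nonrandomized procedure that is symmetric. Likewise, the weighted Holm procedure is the only one whose thresholds for a lone small $p$-value are, in every subfamily, positive multiples of given weights. For up to three hypotheses, every closed weighted Bonferroni procedure with positive weights summing to one in each intersection is admissible, whether or not it is consonant. For five hypotheses, we exhibit an admissible procedure that omits the global test and is not a closed weighted Bonferroni procedure.
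\end{abstract}

\section{Introduction}

\noindent Many of the multiple testing procedures used in confirmatory trials are closed testing procedures (CTPs; \citealp{marcus1976}) whose local tests are weighted Bonferroni tests. Examples are the procedure of \citet{holm1979} and its weighted version (WHP), the sequentially rejective procedures of \citet{hommel2007}, and the graphical procedures of \citet{bretz2009} and \citet{burman2009}. They control the familywise error rate (FWER) under arbitrary dependence. So do many procedures built from other local tests, including the weighted alternative Holm procedure (WAP) of \citet{benjamini1997}, the procedures of \citet{hommel1986}, the step-up procedures of \citet{romano2006}, and the closures of the merging rules of \citet{vovk2022}. Recently, \citet{li2026} compared WHP with WAP. They showed that WHP makes every rejection that WAP makes, and that it is optimal among step-down procedures based on weighted $p$-values. Their comparison raises a general question. Is a procedure that departs from weighted Bonferroni tests always open to improvement, and exactly which procedures are not?

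\smallskip
Earlier optimality results are of two kinds. The first concerns a given procedure. The critical values of Holm's procedure cannot be raised \citep{lehmann2005}, it dominates the other monotone step-down procedures \citep{gordon2008}, and it cannot be improved within the class of monotone procedures \citep{gordon2011}. These results do not say which other procedures are unimprovable. The second kind shows that admissible procedures are CTPs with consonant local tests \citep{sonnemann1988,romano2011}, without identifying those tests. \citet{goeman2021} characterized admissibility for procedures defined on all families of hypotheses at once. For one fixed family, they noted that Holm's procedure cannot be improved and left a general theory as an open problem. When the inputs are arbitrarily dependent e-values, complete class theorems for a fixed family are now available for the false discovery rate \citep{sun2026} and for true discovery bounds \citep{clerico2026}. We know of no corresponding characterization for the FWER with $p$-values.

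\smallskip
The closest work concerns a single intersection hypothesis. \citet{vovk2022} used a duality theorem to represent admissible homogeneous merging rules by sums of calibrated $p$-values. For three or more $p$-values they found many symmetric rules that no nonrandomized rule improves. \citet{xu2027} and \citet{gasparin2025} improved such rules by comparing the sum with an independent uniform variable, a device also studied by \citet{ramdas2023}. It leaves the Bonferroni test unchanged, and \citet{xu2027} applied it to the closure of Hommel's test. \citet{lizhenjin2026} determined when an improved arithmetic mean has a best randomized improvement. We take the duality and the randomization device from this literature. A multiple testing procedure presents a further difficulty: improving one local test may produce no new rejection, because other local tests stand in the way.

\smallskip
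In this paper we characterize the admissible nonrandomized FWER procedures under arbitrary dependence, for every number of hypotheses and every fixed level. As is usual in decision theory, the competitors may be randomized. No monotonicity, symmetry, or stepwise form is assumed. We show that an admissible nonrandomized procedure consists of weighted Bonferroni tests of some of the intersection hypotheses, and we give a necessary and sufficient condition on these tests. The main step is a gap phenomenon: if any additional rejection can be made with positive probability, then some additional rejection can be made with probability $1/2$. The characterization yields uniqueness theorems for Holm's procedure, among symmetric nonrandomized procedures, and for WHP, among nonrandomized procedures that follow given weights in a sense defined below. It also shows that the admissible class extends beyond the procedures of \citet{hommel2007}, and even beyond closed weighted Bonferroni procedures.

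\smallskip
Section~\ref{prelim} sets out the definitions. Section~\ref{main} states the characterization, and Section~\ref{unique} the uniqueness theorems. Section~\ref{beyond} describes further admissible procedures and shows that the role of randomization cannot be removed. Section~\ref{conclusion} gives conclusions, and Section~\ref{proofs} contains the proofs.

\section{Preliminaries}\label{prelim}

\subsection{Basic notation}

Let $H_1,\ldots,H_m$ be hypotheses, any subset of which may be the set of true nulls. Put $M=\{1,\ldots,m\}$ and fix $\alpha\in(0,1)$. The letters $I$ and $J$ denote nonempty subsets of $M$. The vector of $p$-values $P=(P_1,\ldots,P_m)$ takes values in $\Omega=(0,1]^m$; thus $p$-values equal to zero are excluded. We write $p_I=(p_j)_{j\in I}$, $\one$ for a vector of ones, and $\ind$ for an indicator. Inequalities and minima $x\wedge y$ of vectors are coordinatewise. For positive weights $w_1,\ldots,w_m$, let $w(I)=\sum_{j\in I}w_j$.

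A \emph{procedure} is a Borel map $R$ from $\Omega\times[0,1]$ to the subsets of $M$. It rejects the hypotheses indexed by $R(P,U)$, where $U$ is uniform and independent of $P$. It is \emph{nonrandomized} if it ignores $U$, and we then write $R(p)$. A procedure is \emph{valid} if
\[
\Pr\{R(P,U)\cap I\neq\varnothing\}\le\alpha
\]
for every $I$ and every distribution of $P$ whose coordinates in $I$ are super-uniform, that is, $\Pr(P_j\le t)\le t$ for all $j\in I$ and $t\in(0,1]$. Validity is strong control of the FWER under arbitrary dependence.

\subsection{Admissibility and coin improvements}

\begin{definition}[Admissibility]\label{defadm}
Let $r_i(p)=\Pr\{i\in R(p,U)\}$, and define $r_i'$ in the same way for a procedure $R'$. We say that $R'$ \emph{improves} $R$ if $r_i'(p)\ge r_i(p)$ for all $i$ and $p$, with at least one strict inequality. A valid procedure is \emph{admissible} if no valid procedure, randomized or not, improves it.
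\end{definition}

When $R$ is nonrandomized, an improvement keeps every rejection of $R$ with probability one. The following improvements use very little randomness.

\begin{definition}[Coin improvement]
A \emph{coin improvement} of a nonrandomized procedure $R$ is a nonrandomized procedure $R^+\ne R$, with $R^+(p)\supseteq R(p)$ for all $p$, such that the following procedure is valid: toss a fair coin, and use $R$ on tails and $R^+$ on heads.
\end{definition}

\subsection{Bonferroni tables}

\begin{definition}[Table]
A \emph{table} $T$ consists of a family $\cF$ of nonempty subsets of $M$, called \emph{rows}, and for each row $I$ critical values $\alpha_j(I)\ge0$, $j\in I$, with
\[
\sum_{j\in I}\alpha_j(I)=\alpha .
\]
Row $I$ is \emph{rejected} at $p$ if $p_j\le\alpha_j(I)$ for some $j\in I$. The procedure of the table is
\[
R_T(p)=\{i\in M:\ \text{every row containing $i$ is rejected at $p$}\}.
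\]
The table is \emph{complete} if every nonempty subset of $M$ is a row, and \emph{positive} if all its critical values are positive.
\end{definition}

A complete table defines a CTP and is therefore valid. WHP is the procedure of the complete table $\alpha_j(I)=\alpha w_j/w(I)$ (\citealp{westfall2001}; \citealp[Proposition~3.2]{li2026}), and equal weights give Holm's procedure. An incomplete table may or may not be valid. By a \emph{closed weighted Bonferroni procedure} we mean the procedure of a complete table in which, more generally, $\sum_{j\in I}\alpha_j(I)\le\alpha$ is allowed.

\begin{definition}[Saturation]\label{defsat}
A row $I$ of a table $T$ is \emph{saturated} if there is a Borel measure $\mu$ of total mass $\alpha$, concentrated on $\{p\in\Omega: R_T(p)\cap I\ne\varnothing\}$, such that for all $j\in I$ and $t\in(0,1]$,
\begin{equation}\label{sat}
\mu\{p: p_j\le t\}\le t,\qquad\text{with strict inequality if } t>\alpha_j(I).
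\end{equation}
\end{definition}

The measure $\mu$ describes a least favorable configuration for the true set $I$. It spends the whole error rate on actual rejections of hypotheses in $I$, and it leaves room in each marginal distribution above the critical value.

\section{Characterization of admissible procedures}\label{main}

\subsection{The main theorem}

\begin{theorem}\label{thmmain}
For a valid nonrandomized procedure $R$, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item $R$ is admissible.
\item $R$ has no coin improvement.
\item $R=R_T$ for a table $T$ all of whose rows are saturated.
\end{enumerate}
\end{theorem}

Thus an admissible nonrandomized procedure, initially an arbitrary Borel map, is specified by finitely many Bonferroni critical values. The equivalence of (a) and (b) says that, over all valid procedures keeping the rejections of $R$, the supremum of the probability of an additional rejection is either zero or at least $1/2$. Proposition~\ref{propsharp} shows that the value $1/2$ occurs.

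The improvement is not confined to a negligible set of $p$-values.

\begin{theorem}\label{thmpower}
Let $R$ be a valid nonrandomized procedure that does not agree Lebesgue-almost everywhere with an admissible procedure of the form $R_T$. Then $R$ has a coin improvement $R^+$ with $R^+\neq R$ on a set of positive Lebesgue measure. Tossing the coin then strictly increases the expected number of rejections whenever $P$ has an everywhere positive density.
\end{theorem}

\subsection{Checking the conditions}

For a table $T$, let $\cG$ consist of its positive critical values and the number $1$, and put $\eta=\min\cG$. Let $E_I$ be the set of $x\in\cG^I$ such that $R_T(p)\cap I\neq\varnothing$ when $p_I=x$ and $p_k=\eta$ for $k\notin I$. Consider the linear program
\begin{equation}\label{lp}
\text{maximize } \sum_{x\in E_I}\mu_x\quad\text{subject to}\quad \mu_x\ge0,\quad
\sum_{x\in E_I:\,x_j\le t}\mu_x\le t\quad(j\in I,\ t\in\cG).
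\end{equation}

\begin{proposition}\label{proplp}
The procedure $R_T$ is valid if and only if \eqref{lp} has value at most $\alpha$ for every $I\notin\cF$. A row $I$ is saturated if and only if \eqref{lp} has a feasible solution of value $\alpha$ for which the constraints with $t>\alpha_j(I)$ are strict.
\end{proposition}

\begin{proposition}\label{proptable}
Only finitely many tables have the same procedure as a given table $T$. If $T$ is positive, no other table does. In particular, for a positive table, $R_T$ is admissible if and only if it is valid and every row of $T$ is saturated.
\end{proposition}

The proof describes the candidate tables explicitly, so the admissibility of any $R_T$ is decided by finitely many linear programs. For the procedures in common use no computation is needed. Recall the monotonicity condition of \citet{hommel2007}:
\begin{equation}\label{mono}
\alpha_j(I)\le\alpha_j(J)\qquad\text{whenever } j\in J\subset I .
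\end{equation}

\begin{corollary}\label{cormono}
\begin{enumerate}[\rm(i)]
\item An admissible nonrandomized procedure loses no rejection when $p$-values are lowered, and it rejects all hypotheses whenever $p_1+\cdots+p_m\le\alpha$.
\item A closed weighted Bonferroni procedure with $\sum_{j\in I}\alpha_j(I)<\alpha$ for some $I$ is inadmissible.
\item The procedure of a complete table satisfying \eqref{mono} is admissible.
\end{enumerate}
\end{corollary}

Part (iii) is the elementary direction and includes Holm's procedure and WHP. The graphical procedures of \citet{bretz2009} satisfy \eqref{mono}, so such a procedure is admissible exactly when its critical values sum to $\alpha$ in every intersection.

\section{Uniqueness of the Holm procedure and WHP}\label{unique}

\subsection{Symmetric procedures}

A nonrandomized procedure is \emph{symmetric} if relabeling the $p$-values relabels the rejections in the same way.

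\begin{theorem}\label{thmholm}
Holm's procedure is the only admissible symmetric nonrandomized procedure. Every other valid symmetric nonrandomized procedure has a coin improvement.
\end{theorem}

The theorem applies to all valid step-up procedures and to all closures of symmetric merging rules, with one rule for each intersection size, whenever they differ from Holm's procedure. It is a converse to the results of \citet{gordon2011} and \citet{goeman2021} mentioned in the introduction. It does not say that Holm's procedure dominates the others, and the improvement need not resemble Holm's procedure.

\subsection{Weighted procedures}

To state a weighted version we must say what it means for a general procedure to use given weights. For a nonrandomized $R$ and $j\in I$, let
\[
\tau_j(I)=\sup\{p_j:\ j\in R(p),\ p_k=1\text{ for all }k\in I\setminus\{j\}\},\qquad\sup\varnothing=0.
\]
This is the threshold for $H_j$ when the rest of the subfamily $I$ offers no evidence and the $p$-values outside $I$ are as favorable as possible.

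\begin{definition}
The procedure $R$ \emph{follows the weights} $w_1,\ldots,w_m$ if for every $I$ there is $c_I>0$ such that $\tau_j(I)=c_Iw_j$ for all $j\in I$.
\end{definition}

The condition prescribes neither the constants $c_I$ nor an order of testing. WHP and WAP both satisfy it with $c_I=\alpha/w(I)$, and the single-step weighted Bonferroni procedure satisfies it with $c_I=\alpha/w(M)$.

\begin{theorem}\label{thmwhp}
For any positive weights, WHP is the only admissible nonrandomized procedure that follows the weights. Every other valid nonrandomized procedure that follows them has a coin improvement.
\end{theorem}

\textit{In summary, the choice of WHP over WAP is one instance of a uniqueness property: among nonrandomized procedures that follow the weights, admissibility determines both the ordering and the critical values.}

\section{Admissibility beyond the monotonicity condition}\label{beyond}

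\subsection{Positive tables}

For $j\in I$ put
\begin{equation}\label{defb}
b_j(I)=\min\{\alpha_j(J):\ J\in\cF,\ j\in J\subsetneq I\},\qquad\min\varnothing=1.
\end{equation}
Condition \eqref{mono} asks that $\alpha_j(I)\le b_j(I)$ for every $j$. The next sufficient condition does not involve the critical values of row $I$.

\begin{proposition}\label{propsum}
A row $I$ of a positive table is saturated if $\sum_{j\in I}b_j(I)>\alpha$.
\end{proposition}

Say that a nonrandomized procedure has \emph{no gatekeepers} if $\tau_j(M)>0$ for every $j$, so that each hypothesis can be rejected on its own evidence.

\begin{theorem}\label{thmthree}
For $m\le3$, the admissible nonrandomized procedures with no gatekeepers are exactly the procedures of complete positive tables.
\end{theorem}

\subsection{Illustrative examples}

\begin{example}[Weights with the raw ordering]\label{exgate}
Let $m\ge2$. Take $\alpha_j(M)=\alpha w_j/w(M)$, and $\alpha_j(I)=\alpha/|I|$ for all $I\ne M$. The procedure first applies the weighted Bonferroni test to the global null. If that test rejects, it runs Holm's procedure on the raw $p$-values with the first critical value raised from $\alpha/m$ to $\alpha/(m-1)$. Here $b_j(I)=\alpha/(|I|-1)$ for $|I|\ge2$ and $b_j(\{j\})=1$, so the procedure is admissible by Proposition~\ref{propsum} and Theorem~\ref{thmmain}.

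Like WAP, this procedure uses weights and rejects in the order of the raw $p$-values. If $w_j/w(M)>1/(m-1)$ for some $j$, it violates \eqref{mono}, and its global test can reject when no individual hypothesis is rejected. Thus the Bonferroni tests of an admissible procedure need not be consonant.
\end{example}

\begin{example}[No global test]\label{exfive}
Let $m=5$, with indices taken modulo $5$. Let every nonempty $I\neq M$ be a row. For $|I|\le3$ put $\alpha_j(I)=\alpha/|I|$. In the row $M\setminus\{k\}$, give index $k+1$ the critical value $\alpha/10$ and each of the other three indices $3\alpha/10$. For $\alpha=0.05$ and $p=(0.014,\,0.9,\,0.014,\,0.9,\,0.9)$, the procedure rejects $H_1$ and $H_3$, whereas Holm's procedure rejects nothing.
\end{example}

\begin{proposition}\label{propfive}
The procedure of Example~\ref{exfive} is valid and admissible, and it is not a closed weighted Bonferroni procedure. Adding any row for $M$ to its table gives an inadmissible procedure.
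\end{proposition}

Hence incomplete tables are needed in Theorem~\ref{thmmain}, and both inclusions in Theorem~\ref{thmthree} fail for $m=5$. In particular, a CTP for a fixed family can be inadmissible although every local test is a weighted Bonferroni test with positive weights summing to one.

\begin{example}[The role of the coin]\label{exsharp}
Let $m=3$, with ordered $p$-values $p_{(1)}\le p_{(2)}\le p_{(3)}$. If $p_{(1)}\le\alpha/6$ or $p_{(2)}\le\alpha/2$, run the step-down procedure with critical values $\alpha/2,\alpha/2,\alpha$. Otherwise reject nothing.
\end{example}

\begin{proposition}\label{propsharp}
The procedure $R$ of Example~\ref{exsharp} is valid, symmetric, and inadmissible. Every valid procedure $R'$ that improves it satisfies $r_i'(p)\le1/2$ whenever $i\notin R(p)$. In particular, no valid nonrandomized procedure improves it.
\end{proposition}

Therefore the probability $1/2$ of heads cannot be increased, and Theorems~\ref{thmmain} and~\ref{thmholm} would be false if admissibility were defined with nonrandomized competitors only.

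\section{Conclusion}\label{conclusion}

Under arbitrary dependence and at a fixed level, the nonrandomized FWER procedures that no procedure can uniformly improve are the valid Bonferroni tables with saturated rows. Symmetry singles out Holm's procedure within this class, and following given weights singles out WHP. We do not suggest that confirmatory trials should toss coins. The results identify the procedures for which refusing to randomize forgoes no uniform gain in power.

\smallskip
\textit{For the design of an admissible nonrandomized procedure from $p$-values alone, the only choices are which intersections to test and how to divide $\alpha$ within each.}

\smallskip
Admissibility does not rank procedures at a particular alternative, and information about the dependence may permit improvements that our model excludes. Three questions remain open here: whether Theorem~\ref{thmthree} extends to $m=4$, whether saturation can be decided in time polynomial in the size of the table, and how to describe the larger class of procedures that no nonrandomized procedure improves.

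\section{Proofs}\label{proofs}

\subsection{Two lemmas}

A \emph{cover} of a set $A\subseteq(0,1]^I$ is a tuple $f=(f_j)_{j\in I}$ of nonincreasing left-continuous functions $f_j:(0,1]\to[0,1]$ such that
\[
\sum_{j\in I}\int_0^1f_j(t)\,dt\le\alpha
\qquad\text{and}\qquad
F(x):=\sum_{j\in I}f_j(x_j)\ge1\quad\text{for all }x\in A.
\]
We call the sum of the integrals the \emph{cost} of $f$. A capital letter always denotes the sum formed in this way from the corresponding tuple. If the $P_j$, $j\in I$, are super-uniform, then $\mathrm{E}f_j(P_j)\le\int_0^1f_j$, and so
\begin{equation}\label{expect}
\mathrm{E}\,F(P_I)\le\alpha .
\end{equation}
For a nonrandomized procedure $R$, put
\[
A_I=\{p_I:\ p\in\Omega,\ R(p)\cap I\neq\varnothing\}.
\]

The first lemma is a form of the duality in \citet[Proposition~4.1]{vovk2022}. We include a proof because $A_I$ need not be a Borel set or a lower set. The same argument is used by \citet[Lemma~3]{lizhenjin2026}.

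\begin{lemma}\label{lemcover}
If $R$ is valid and nonrandomized, then every $A_I$ has a cover.
\end{lemma}

\begin{proof}
We may assume $A_I\ne\varnothing$. Let $S\subseteq A_I$ be finite and nonempty, and let $D$ consist of $1$ and all coordinates of points of $S$. Maximize $\sum_{x\in S}\mu_x$ over $\mu\ge0$ subject to $\sum_{x:\,x_j\le t}\mu_x\le t$ for $j\in I$ and $t\in D$. For each $x\in S$ choose $p^x\in\Omega$ with $p^x_I=x$ and $R(p^x)\cap I\neq\varnothing$. For feasible $\mu$, the distribution with mass $\mu_x$ at $p^x$ and the remaining mass at $\one$ is super-uniform in the coordinates in $I$. By validity, the maximum is at most $\alpha$.

Linear programming duality gives $y_{jt}\ge0$ with $\sum_{j,t}t\,y_{jt}\le\alpha$ and $\sum_j\sum_{t\ge x_j}y_{jt}\ge1$ for all $x\in S$. Thus $f_j(s)=\min\{1,\sum_{t\ge s}y_{jt}\}$ defines a cover of $S$.

The tuples of nonincreasing functions $(0,1]\to[0,1]$ form a compact space under pointwise convergence. The cost is continuous on this space, being a uniform limit of Riemann sums. By the finite intersection property, some tuple has cost at most $\alpha$ and satisfies $F\ge1$ on all of $A_I$. Replacing $f_j(t)$ by its left limit $f_j(t-)\ge f_j(t)$ leaves the cost unchanged and gives a cover.
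\end{proof}

The second lemma is the source of both the Bonferroni form and the constant $1/2$. Its third step is a perturbation in the spirit of half-integrality arguments for vertex covers \citep{nemhauser1974}.

\begin{lemma}\label{lemgap}
Let $A\subseteq(0,1]^I$ have a cover, let $z\in(0,1]^I\setminus A$, and put
\[
B=\{x\in(0,1]^I:\ x\le z,\ x\notin A\}.
\]
Suppose that $F(x)<1/2$ for every cover $f$ of $A$ and every $x\in B$. Then there are $a_j\ge0$ with $\sum_{j\in I}a_j=\alpha$ such that $(\ind_{(0,a_j]})_{j\in I}$ is the only cover of $A$.
\end{lemma}

\begin{proof}
Let $f$ be any cover of $A$, and put $a_j=\inf\{x_j:x\in B\}$. The numbers $a_j$ do not depend on $f$.

\smallskip
\noindent\textbf{Step 1. The set $B$ is a box.}
If $x,y\in B$ and $x\wedge y\le u\le z$, then
\[
F(u)\le F(x\wedge y)\le F(x)+F(y)<1,
\]
so $u\in B$. Now let $a_j<u_j\le z_j$ for all $j$. For each $j$ choose a point of $B$ whose $j$th coordinate is less than $u_j$. The minimum of these points lies in $B$ and below $u$, so $u\in B$. Conversely, if $x\in B$, left-continuity gives $F(x-\varepsilon\one)<1$ for small $\varepsilon>0$. Then $x-\varepsilon\one\in B$, and so $x_j>a_j$ for all $j$. Hence
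\[
B=\prod_{j\in I}(a_j,z_j].
\]
If $x\in(0,1]^I$ has $x_j>a_j$ for all $j$, then $x\wedge z\in B$ and $F(x)\le F(x\wedge z)<1$. Therefore
\begin{equation}\label{inbonf}
\text{every $x\in A$ has $x_j\le a_j$ for some $j\in I$.}
\end{equation}
Moreover, if $y\in B$ and $a_j>0$, replacing $y_j$ by $a_j$ gives a point below $z$ and outside $B$, hence a point of $A$. Thus
\begin{equation}\label{jump}
f_j(a_j)\ge1-\sum_{k\neq j}f_k(y_k)\qquad(y\in B,\ a_j>0).
\end{equation}

\smallskip
\noindent\textbf{Step 2. We have $\sum_ja_j\ge\alpha$.}
Otherwise, by \eqref{inbonf}, the functions $\ind_{(0,a_j+\varepsilon]}$ form a cover for small $\varepsilon>0$. Their sum is at least $1$ at the point $a+\varepsilon\one\in B$, contrary to the hypothesis.

\smallskip
\noindent\textbf{Step 3. The function $F$ vanishes on $B$.}
Let $s=\sup_BF=\sum_jf_j(a_j+)$, and suppose that $s>0$. Choose $y\in B$ with $\sigma:=F(y)\ge s/2$. Then $0<\sigma<1/2$. Since $f_k(y_k)\le f_k(a_k+)$, inequality \eqref{jump} gives, whenever $a_j>0$,
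\begin{equation}\label{two}
f_j(a_j)\ge1-\sigma,\qquad f_j(a_j)-f_j(a_j+)\ge1-s\ge1-2\sigma .
\end{equation}
Define
\[
g_j=\frac{f_j-(1-2\sigma)\,\ind_{(0,a_j]}}{2\sigma},\qquad j\in I.
\]
These functions are left-continuous. By the second part of \eqref{two} they are nonincreasing and nonnegative, and by the first part $g_j\ge1/2$ on $(0,a_j]$. By Step~2 their cost is at most $\{\alpha-(1-2\sigma)\alpha\}/(2\sigma)=\alpha$.

Let $x\in A$. By \eqref{inbonf}, $x_j\le a_j$ for at least one index $j$. If there is exactly one such index, then $G(x)=\{F(x)-1+2\sigma\}/(2\sigma)\ge1$. If there are two or more, each contributes at least $1/2$, and again $G(x)\ge1$. Hence $(\min\{g_j,1\})_{j\in I}$ is a cover of $A$. Its sum at $y\in B$ equals $F(y)/(2\sigma)=1/2$, contrary to the hypothesis. So $s=0$.

\smallskip
\noindent\textbf{Step 4. Conclusion.}
By Step~3, $f_j=0$ on $(a_j,1]$. By \eqref{jump}, $f_j=1$ on $(0,a_j]$. The cost of $f$ is therefore $\sum_ja_j$. It is at most $\alpha$, and so equals $\alpha$ by Step~2.
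\end{proof}

\subsection{Proof of Proposition \ref{proplp}}

Let $\lceil p\rceil$ be obtained by rounding each coordinate of $p$ up to the nearest element of $\cG$. For $t\in\cG$ we have $\lceil p\rceil_j\le t$ if and only if $p_j\le t$, so $R_T(\lceil p\rceil)=R_T(p)$. Lowering $p$-values can only enlarge $R_T$. It follows that
\begin{equation}\label{round}
R_T(p)\cap I\ne\varnothing\quad\Longrightarrow\quad\lceil p\rceil_I\in E_I .
\end{equation}
Consider a measure on $\{p:R_T(p)\cap I\neq\varnothing\}$ that gives $\{p_j\le t\}$ mass at most $t$ for all $j\in I$ and all $t$. Its image under $p\mapsto\lceil p\rceil_I$ is feasible for \eqref{lp}, with the same total mass and the same marginal distribution functions at the points of $\cG$.

Conversely, a feasible solution defines such a measure, by placing $\mu_x$ at the point with $p_I=x$ and $p_k=\eta$ for $k\notin I$. For $t\notin\cG$, the mass of $\{p_j\le t\}$ equals its value at the preceding point of $\cG$, or zero if there is none, and so it is less than $t$. This proves the statement about saturation.

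Such a measure has total mass at most $1$, and adding the remaining mass at $\one$ gives a distribution that is super-uniform on $I$. Thus the value of \eqref{lp} is the largest value of $\Pr\{R_T(P)\cap I\ne\varnothing\}$ over distributions that are super-uniform on $I$. For $I\in\cF$ it is at most $\alpha$ by the Bonferroni inequality. The statement about validity follows. \hfill$\square$

\subsection{Proof of Theorem \ref{thmmain}}

Clearly (a) implies (b). We show that (b) implies the following condition, that this condition implies (c), and that (c) implies (a):
\begin{quote}
$(\ast)$\quad For every $p\in\Omega$ and $i\notin R(p)$ there is $I\ni i$ such that $F(p_I)<1/2$ for every cover $f$ of $A_I$.
\end{quote}

\noindent\textbf{Step 1. Condition (b) implies $(\ast)$.}
Suppose that $(\ast)$ fails at $(p,i)$. For each $I\ni i$ choose a cover $f^I$ of $A_I$ with $F^I(p_I)\ge1/2$. For the other sets $I$ choose any cover, using Lemma~\ref{lemcover}. Define
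\begin{equation}\label{plus}
R^+(q)=\{k\in M:\ F^I(q_I)\ge1/2\text{ for all }I\ni k\}.
\end{equation}
If $k\in R(q)$, then $F^I(q_I)\ge1$ for all $I\ni k$. Hence $R^+\supseteq R$, and $i\in R^+(p)\setminus R(p)$. For every $I$ and $q$,
\[
\tfrac12\,\ind\{R(q)\cap I\neq\varnothing\}+\tfrac12\,\ind\{R^+(q)\cap I\neq\varnothing\}\le F^I(q_I),
\]
because the right side is at least $1$ on the first event and at least $1/2$ on the second. By \eqref{expect}, $R^+$ is a coin improvement.

\smallskip
\noindent\textbf{Step 2. Condition $(\ast)$ implies that $R$ comes from a table.}
Let
\[
Z_I=\{p\in\Omega:\ F(p_I)<1/2\text{ for every cover $f$ of $A_I$}\}.
\]
If $q\in Z_I$ and $q\le p$, then $p\in Z_I$. If $p\in Z_I$, then $p_I\notin A_I$ by Lemma~\ref{lemcover}, and so $R(p)\cap I=\varnothing$. Together with $(\ast)$, this shows that
\begin{equation}\label{union}
M\setminus R(p)=\bigcup\{I\in\cF:\ p\in Z_I\}\qquad\text{for all }p\in\Omega
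\end{equation}
when $\cF$ is the family of all nonempty subsets of $M$. From now on let $\cF$ be a family satisfying \eqref{union} that is minimal under inclusion.

Fix $I\in\cF$. By minimality there are $p\in Z_I$ and $i\in I$ such that $p\notin Z_J$ for every other $J\in\cF$ containing $i$. Put $z=p_I$, so that $z\notin A_I$. Let $x\le z$ with $x\notin A_I$, and let $q$ agree with $x$ on $I$ and with $p$ elsewhere. Then $i\notin R(q)$, so by \eqref{union} we have $q\in Z_J$ for some $J\in\cF$ containing $i$. Since $q\le p$, also $p\in Z_J$, which forces $J=I$. Thus $F(x)<1/2$ for every cover $f$ of $A_I$.

Lemma~\ref{lemgap} now gives numbers $\alpha_j(I)\ge0$ with sum $\alpha$ such that
\begin{equation}\label{only}
(\ind_{(0,\alpha_j(I)]})_{j\in I}\ \text{ is the only cover of }A_I .
\end{equation}
These numbers define a table $T$ with rows $\cF$. By \eqref{only}, $Z_I$ is the set on which row $I$ is not rejected. So \eqref{union} says that $R=R_T$.

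\smallskip
\noindent\textbf{Step 3. The rows of this table are saturated.}
Fix $I\in\cF$. The program \eqref{lp} is feasible, and its value $v$ is at most $\alpha$ by the proof of Proposition~\ref{proplp}. Its dual minimizes $\sum_{j,t}t\,y_{jt}$ over $y\ge0$ subject to $\sum_j\sum_{t\ge x_j}y_{jt}\ge1$ for $x\in E_I$.

Let $y$ be any optimal dual solution and put $h_j(s)=\sum_{t\in\cG,\,t\ge s}y_{jt}$. The tuple $h$ has cost $v$, and $h_j(s)$ is unchanged when $s$ is rounded up to $\cG$. By \eqref{round}, $(\min\{h_j,1\})_{j\in I}$ is a cover of $A_I$. By \eqref{only} it has cost $\alpha$, and its $j$th function vanishes above $\alpha_j(I)$. Hence $v=\alpha$, and $y_{jt}=0$ for all $t>\alpha_j(I)$.

The strict complementarity theorem of \citet{goldman1956} states that a linear program with a finite optimum has a pair of optimal primal and dual solutions in which every inequality constraint with a zero multiplier is strict. The primal solution of such a pair has value $\alpha$ and is strict in every constraint with $t>\alpha_j(I)$. By Proposition~\ref{proplp}, row $I$ is saturated. Thus $(\ast)$ implies (c).

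\smallskip
\noindent\textbf{Step 4. Condition (c) implies (a).}
Let $R'$ be valid with $r_k'\ge r_k$ for all $k$, and let $i\notin R(p)$. Some row $I\ni i$ has $p_j>\alpha_j(I)$ for all $j\in I$. Take $\mu$ as in Definition~\ref{defsat}. For $j\in I$, the function $t\mapsto t-\mu\{q:q_j\le t\}$ is lower semicontinuous and positive on $[p_j,1]$. Let $\delta>0$ be a common lower bound for these functions on these intervals. Taking $t=1$ shows that $\delta\le1-\alpha$.

Let the distribution of $P$ be $\mu$, plus mass $\delta$ at $p$, plus mass $1-\alpha-\delta$ at $\one$. By the choice of $\delta$, it is super-uniform on $I$. At every $q$ with $R(q)\cap I\neq\varnothing$, the set $R'(q,U)$ meets $I$ with probability one. Therefore
\[
\alpha\ge\Pr\{R'(P,U)\cap I\neq\varnothing\}\ge\alpha+\delta\,r_i'(p).
\]
So $r_i'(p)=0$, and $R'$ does not improve $R$. \hfill$\square$

\subsection{Proof of Theorem \ref{thmpower}}

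Choose a cover $g^I$ of each $A_I$, and put
\[
\bar R(p)=\{i\in M:\ G^I(p_I)\ge1\text{ for all }I\ni i\}.
\]
Then $\bar R\supseteq R$, and $\bar R$ is valid by \eqref{expect}. If $\bar R\ne R$ on a set of positive measure, take $R^+=\bar R$.

Otherwise $\bar R=R$ almost everywhere. By the hypothesis and Theorem~\ref{thmmain}, $\bar R$ is inadmissible, so it violates $(\ast)$ at some $(p,i)$. Let $R^+$ be the coin improvement \eqref{plus} constructed for $\bar R$. It is also a coin improvement of $R$, since using $R$ in place of $\bar R$ on tails adds no rejection. By \eqref{plus}, $i\in R^+(q)$ for all $q\le p$.

Since $i\notin\bar R(p)$, some $J\ni i$ has $G^J(p_J)<1$. By left-continuity, $G^J(q_J)<1$ throughout a box $\prod_j(p_j-\varepsilon,p_j]$. On this box $i\in R^+(q)\setminus R(q)$. The statement about the expected number of rejections is immediate. \hfill$\square$

\subsection{Proof of Proposition \ref{proptable}}

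Define the \emph{corner} of a row $I$ as the vector in $[0,\alpha]^m$ with entries $\alpha_j(I)$ on $I$ and zero elsewhere. Suppose that $R_T=R_{T'}$, and let $a$ be a corner of either table. For small $\varepsilon>0$, a row of either table with corner $a'$ is not rejected at $a+\varepsilon\one$ if and only if $a'\le a$. Both vectors sum to $\alpha$, so this means $a'=a$.

Consequently, in each table, the union of the rows with corner $a$ is the set $M\setminus R_T(a+\varepsilon\one)$, which is nonempty. The two tables therefore have the same set of corners. Thus $T'$ is obtained by assigning corners of $T$ to some subsets of $M$, which leaves finitely many possibilities.

If $T$ is positive, its only row with corner $a$ is $S=\{j:a_j>0\}$. A row of $T'$ with corner $a$ contains $S$, and it is contained in the union above, which is $S$. Hence $T'=T$. The last statement now follows from Theorem~\ref{thmmain}. \hfill$\square$

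\subsection{Proof of Corollary \ref{cormono}}

(i) The procedure is $R_T$ for some table, and a rejected row remains rejected when $p$-values are lowered. If row $I$ is not rejected at $p$, then $\sum_{j\in I}p_j>\sum_{j\in I}\alpha_j(I)=\alpha$.

\smallskip
\noindent(ii) Take $p_j=\alpha_j(I)+\varepsilon$ for $j\in I$ and $p_j=\varepsilon$ otherwise. No hypothesis in $I$ is rejected, although $\sum_jp_j\le\alpha$ for small $\varepsilon$. Now apply (i).

\smallskip
\noindent(iii) Fix $I$. For each $j\in I$ with $\alpha_j(I)>0$, place mass $\alpha_j(I)$ at the point with $p_j=\alpha_j(I)$, with $p_k=1$ for $k\in I\setminus\{j\}$, and with $p_k=\eta$ for $k\notin I$. This measure has mass $\alpha$ and satisfies \eqref{sat}.

It remains to check that $H_j$ is rejected at the $j$th point. Let $J\ni j$. If $\alpha_k(J)>0$ for some $k\in J\setminus I$, then row $J$ is rejected because $p_k=\eta$. Otherwise the $\alpha_k(J)$ with $k\in J\cap I$ sum to $\alpha$, and \eqref{mono} forces $\alpha_k(J)=\alpha_k(J\cap I)$ for these $k$. Then $\alpha_j(J)=\alpha_j(J\cap I)\ge\alpha_j(I)=p_j$, and row $J$ is again rejected. So every row is saturated, and Theorem~\ref{thmmain} applies. \hfill$\square$

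\subsection{Proof of Theorem \ref{thmholm}}

Holm's procedure is symmetric, and it is admissible by Corollary~\ref{cormono}(iii). Let $R$ be symmetric, nonrandomized, and admissible, and let $T$ be the table constructed in Step~2 of the proof of Theorem~\ref{thmmain}. For each row $I$, the set $A_I$ is invariant under permutations of $I$, so permuting the functions in a cover gives a cover. By \eqref{only}, $\alpha_j(I)=\alpha/|I|$ for all $j\in I$.

Thus $T$ consists of some of the rows of Holm's table, and $R$ makes every rejection that Holm's procedure makes. Since $R$ is valid and Holm's procedure is admissible, the two are equal. The second statement follows from Theorem~\ref{thmmain}. \hfill$\square$

\subsection{Proof of Theorem \ref{thmwhp}}

We first record three facts about tables. If $\alpha_j(I)=0$ for some row $I\ni j$, then that row is not rejected when all $p$-values other than $p_j$ equal $1$. Hence
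\begin{equation}\label{pos}
\tau_j(M)>0\text{ for all }j\quad\Longrightarrow\quad T\text{ is positive.}
\end{equation}
Next, for a positive table and any $I\ni j$,
\begin{equation}\label{tau}
\tau_j(I)=\min\{\alpha_j(J):\ J\in\cF,\ j\in J\subseteq I\},\qquad\min\varnothing=1 .
\end{equation}
Indeed, when $p_k=1$ for $k\in I\setminus\{j\}$, a row contained in $I$ can be rejected only through $p_j$, while setting $p_k=\eta$ for $k\notin I$ rejects all other rows.

Finally, if the positive table is valid, then
\begin{equation}\label{budget}
\sum_{j\in I}\tau_j(I)\le\alpha .
\end{equation}
Otherwise choose $0<t_j\le\tau_j(I)$ with $\alpha<\sum_{j\in I}t_j\le1$. Put mass $t_j$ at the point with $p_j=t_j$, with ones elsewhere in $I$, and with $\eta$ outside $I$. Put the remaining mass at $\one$. This distribution is super-uniform on $I$ and has FWER greater than $\alpha$.

\smallskip
WHP is admissible by Corollary~\ref{cormono}(iii), and it follows the weights by \eqref{tau}. Conversely, let $R$ be an admissible nonrandomized procedure that follows the weights. By Theorem~\ref{thmmain} and \eqref{pos}, $R=R_T$ for a positive table. We show by induction on $|I|$ that $I\in\cF$ and $\alpha_j(I)=\alpha w_j/w(I)$.

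Suppose this holds for all nonempty proper subsets of $I$. Then \eqref{defb} gives $b_j(I)>\alpha w_j/w(I)$ for all $j\in I$; this includes the case $|I|=1$, in which $b_j(I)=1$. If $I\notin\cF$, then $\tau_j(I)=b_j(I)$ by \eqref{tau}, contradicting \eqref{budget}. So $I\in\cF$ and
\[
c_Iw_j=\tau_j(I)=\min\{\alpha_j(I),b_j(I)\},\qquad j\in I.
\]
By \eqref{budget}, $c_I\le\alpha/w(I)$, so $c_Iw_j<b_j(I)$. Hence $\alpha_j(I)=c_Iw_j$, and summing over $j$ gives $c_I=\alpha/w(I)$. Thus $T$ is the table of WHP. The second statement follows from Theorem~\ref{thmmain}. \hfill$\square$

\subsection{Proof of Proposition \ref{propsum}}

Write $a_j=\alpha_j(I)$ and $b_j=b_j(I)$, and put
\[
e=\sum_{j\in I}(a_j-b_j)_+,\qquad d=\sum_{j\in I}(b_j-a_j)_+ .
\]
Then $d-e=\sum_jb_j-\alpha>0$. We define $\mu$ by two kinds of atoms. At each atom, coordinates outside $I$ equal $\eta$, so that all rows not contained in $I$ are rejected. Coordinates in $I$ equal $1$ unless specified.
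\begin{itemize}
\item For each $j\in I$, put mass $a_j\wedge b_j$ at the point with $p_j=a_j\wedge b_j$. There $H_j$ is rejected.
\item For each $j,k\in I$ with $a_j>b_j$ and $a_k<b_k$, put mass $(a_j-b_j)(b_k-a_k)/d$ at the point with $p_j=a_j$ and $p_k=b_k$. There row $I$ is rejected through $p_j$, and every row $J\subsetneq I$ containing $k$ is rejected through $p_k$. So $H_k$ is rejected.
\end{itemize}
The total mass is $\sum_j(a_j\wedge b_j)+e=\alpha$, which gives \eqref{sat} at $t=1$.

Consider the marginal distributions below $1$. If $a_j\ge b_j$, coordinate $j$ has mass $b_j$ at $b_j$ and mass $a_j-b_j$ at $a_j$. If $a_k<b_k$, coordinate $k$ has mass $a_k$ at $a_k$ and, when $b_k<1$, mass $(b_k-a_k)e/d<b_k-a_k$ at $b_k$. In both cases \eqref{sat} holds. \hfill$\square$

\subsection{Proof of Theorem \ref{thmthree}}

Let $T$ be complete and positive. By \eqref{tau}, $R_T$ has no gatekeepers. Rows of size one have $b_j(I)=1$, and rows of size two have $b_j(I)=\alpha$. All these rows are saturated by Proposition~\ref{propsum}.

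It remains to treat the row $M$ when $m=3$. Write $a_j=\alpha_j(M)$ and $c_{jk}=\alpha_j(\{j,k\})$, so that $c_{jk}+c_{kj}=\alpha$. For $j\in M$ and $0<s\le a_j$, let $p(j,s)$ be the point with
\[
p_j=s,\qquad
p_k=\begin{cases}1,& s\le c_{jk},\\ c_{kj},& s>c_{jk},\end{cases}\qquad k\ne j.
\]
Every row containing $j$ is rejected at $p(j,s)$. Let $\mu$ be the sum over $j$ of the images of Lebesgue measure on $(0,a_j]$ under $s\mapsto p(j,s)$. It has mass $\alpha$, and for $t<1$,
\[
\mu\{p:p_k\le t\}=(t\wedge a_k)+\sum_{j\ne k}(a_j-c_{jk})_+\,\ind\{c_{kj}\le t\}.
\]
If the last sum vanishes, \eqref{sat} holds at $t$. Otherwise let $j$ index a nonzero term and let $l$ be the third index. Positivity gives $(a_l-c_{lk})_+<a_l$, and so
\[
\mu\{p:p_k\le t\}<a_k+(a_j-c_{jk})+a_l=\alpha-c_{jk}=c_{kj}\le t .
\]
Thus $M$ is saturated, and $R_T$ is admissible.

\smallskip
Conversely, let $R$ be admissible and nonrandomized with no gatekeepers. By Theorem~\ref{thmmain} and \eqref{pos}, $R$ is the procedure of a positive table. Add positive rows to obtain a complete table $T'$. Then $R\supseteq R_{T'}$, and $R_{T'}$ is admissible by the first part. Hence $R=R_{T'}$. \hfill$\square$

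\subsection{Proof of Proposition \ref{propfive}}

Every $I\ne M$ is a row, so validity needs checking only for $I=M$. For each $j$ let
\[
f_j=\ind_{(0,\alpha/10]}+\tfrac12\,\ind_{(\alpha/10,\,3\alpha/10]} .
\]
The cost is $5(\alpha/10+\alpha/10)=\alpha$. Suppose that $F(p)<1$. Then there is an index $j$ with $p_j>\alpha/10$ and $p_k>3\alpha/10$ for all $k\neq j$. Neither of the rows $M\setminus\{j\}$ and $M\setminus\{j-1\}$ is rejected. Their union is $M$, so $R_T(p)=\varnothing$. Hence $f$ covers $A_M$, and \eqref{expect} gives validity.

The table is positive, with $b_j(\{j\})=1$ and $b_j(I)=\alpha/(|I|-1)$ for $2\le|I|\le4$. By Proposition~\ref{propsum} all rows are saturated, so $R_T$ is admissible.

If $R_T$ were a closed weighted Bonferroni procedure, Corollary~\ref{cormono}(ii) would make it the procedure of a complete table, contradicting Proposition~\ref{proptable}. Finally, if $T'$ is obtained by adding a row for $M$, then $R_{T'}\subseteq R_T$, and $R_{T'}\ne R_T$ by Proposition~\ref{proptable}. So $R_T$ improves $R_{T'}$. \hfill$\square$

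\subsection{Proof of Proposition \ref{propsharp}}

The step-down procedure with critical values $\alpha/2,\alpha/2,\alpha$ is the procedure of the table with rows $I\neq M$ and $\alpha_j(I)=\alpha/|I|$. This gives error control for $I\ne M$. The functions $f_j=\ind_{(0,\alpha/6]}+\frac12\ind_{(\alpha/6,\,\alpha/2]}$ have cost $\alpha$ and cover $A_M$. So $R$ is valid. It is symmetric, and it differs from Holm's procedure at $(\alpha/4,1,1)$. By Theorem~\ref{thmholm} it is inadmissible.

Let $R'$ be a valid improvement, and let $i\notin R(p)$. At least one of the following two cases occurs.

\smallskip
\noindent\textbf{Case 1. Some $I\ne M$ containing $i$ has $p_j>\alpha/|I|$ for all $j\in I$.}
For each $j\in I$ put mass $\alpha/|I|$ at the point with $j$th coordinate $\alpha/|I|$, with ones elsewhere in $I$, and with $\alpha/6$ outside $I$. At that point $R$ rejects $H_j$. This measure satisfies \eqref{sat} with $\alpha_j(I)=\alpha/|I|$, and the argument of Step~4 in the proof of Theorem~\ref{thmmain} gives $r_i'(p)=0$.

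\smallskip
\noindent\textbf{Case 2. We have $p_{(1)}>\alpha/6$ and $p_{(2)}>\alpha/2$.}
After relabeling, $p_1>\alpha/6$ and $p_2,p_3>\alpha/2$. For small $\delta>0$, consider the distribution with the following atoms and with its remaining mass at $\one$:
\[
\begin{array}{ll}
\text{mass }\alpha/6 & \text{at each of }(\alpha/6,1,1),\ (1,\alpha/6,1),\ (1,1,\alpha/6);\\[2pt]
\text{mass }\alpha/6-\delta & \text{at each of }(\alpha/2,\alpha/2,1),\ (\alpha/2,1,\alpha/2);\\[2pt]
\text{mass }\alpha/6+\delta & \text{at }(1,\alpha/2,\alpha/2);\\[2pt]
\text{mass }2\delta & \text{at }p.
\end{array}
\]
Apart from mass at $1$, the first coordinate has masses $\alpha/6$, $\alpha/3-2\delta$, and $2\delta$ at $\alpha/6$, $\alpha/2$, and $p_1$, respectively. Coordinate $k\in\{2,3\}$ has masses $\alpha/6$, $\alpha/3$, and $2\delta$ at $\alpha/6$, $\alpha/2$, and $p_k$. All three coordinates are therefore super-uniform when $\delta$ is small.

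The procedure $R$ makes a rejection at each of the first six atoms, whose total mass is $\alpha-\delta$. Validity of $R'$ for $I=M$ gives $\alpha-\delta+2\delta\,r_i'(p)\le\alpha$, that is, $r_i'(p)\le1/2$. \hfill$\square$

\end{document}
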